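# Tuning Regularized Forecasts without Strict Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Mallows' criterion and generalized cross-validation (GCV) for Ridge, Landweber Fridman and principal components regressions whose predictors are only predetermined. We assume homoskedastic martingale difference errors with bounded conditional fourth moments, a norm bound on the coefficients, a law of large numbers for the sample covariance matrix, and a lower limit on the tuning parameter. Mallows' criterion also needs a root-$T$ consistent variance estimator. The number of predictors is unrestricted.

For Ridge and Landweber Fridman, both criteria attain the smallest loss on the search set, in sample and out of sample, up to a factor arbitrarily close to one and an explicit remainder. For short-memory sub-Gaussian linear processes with covariance $\Sigma$, no condition on eigenvalue decay is needed, and the remainder is $O_p(1/T)$ once the tuning parameter is at least $\mathrm{tr}(\Sigma)/\sqrt T$. For Ridge with GCV, the order of this limit cannot be lowered in general. Principal components share the optimality when the eigenvalues are spread out. Otherwise both criteria can lose an unbounded factor, however slowly the number of predictors grows.

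**Keywords:** Forecasting, predetermined regressors, Ridge, Landweber Fridman, principal components, generalized cross-validation.

**J.E.L. Codes:** C22, C52, C53.

## 1 Introduction

In this paper, we ask how to tune a regularized regression when the predictors are numerous and react to past shocks. There are $T$ observations and $N$ predictors, and $N$ may exceed $T$ by any amount. Carrasco and Rossi (2016) estimate such regressions by Ridge, Landweber Fridman (LF) and principal components (PC). Their Proposition 7 states that Mallows' criterion and GCV select the tuning parameter with asymptotically minimal in-sample loss.

That proposition assumes that, given the predictors at all dates, the errors are i.i.d. with eight moments, and Gaussian in the case of Ridge. This excludes lagged dependent variables, and any other predictor that responds to earlier errors. The restriction is built into the proof, which conditions on the predictors in order to apply Li (1986, 1987). With feedback, the smoothing matrix is itself a function of the errors.

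We obtain three results.

First, strict exogeneity, independence and normality can all be dropped for Ridge and LF. Homoskedastic martingale differences with bounded conditional fourth moments are enough. The selected parameter is optimal both in sample and for a subsequent stretch of the same time series. In exchange, we impose a relative law of large numbers on the sample covariance matrix and a lower limit on the search set. For Mallows' criterion we also need a root-$T$ consistent variance estimator.

Second, we find how low the search may go. Suppose the predictors form a short-memory sub-Gaussian linear process, and the search stops at $\underline\alpha$, with $T\underline\alpha/\mathrm{tr}\,\Sigma\to\infty$. For every spectrum, the remainder is at most of order $T^{-1}+\{\mathrm{tr}\,\Sigma/(T\underline\alpha)\}^2$. An example shows that Ridge with GCV can attain the second term.

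Third, PC behaves differently. It remains optimal when the eigenvalues are spread out. Without that condition, a single predetermined regressor can make both criteria lose an unbounded factor.

Several lines of work are related to ours. Ferrara and Simoni (2023) study the out-of-sample optimality of GCV for Ridge, with independent errors and an evaluation point independent of the sample. When $N$ is proportional to $T$, Patil et al. (2021) and Shinkyu (2026) prove uniform consistency of GCV for independent data, and Atanasov et al. (2024) treat correlated samples without feedback. Those papers allow degrees of freedom proportional to $T$, which we do not. On the other hand, consistency alone does not give loss efficiency when the best loss tends to zero.

Efficiency under feedback is known for order selection in autoregressions; see Shibata (1980), Ing and Wei (2005) and Jirak and Köstenberger (2024). There the regressors are ordered in advance, whereas the methods studied here order directions by sample eigenvalues. Cheng and Hansen (2015) show that Mallows' criterion is asymptotically unbiased in factor-augmented regressions. Mas and Roche (2026) derive minimax rates for Ridge in functional autoregressions and leave the data-driven choice open.

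Finally, Mikusheva and Sølvsten (2023) show that feedback combined with many autocorrelated regressors biases least squares. Our two negative examples adapt their design. We know of no earlier proof of loss efficiency for the three methods under feedback with $N$ unrestricted.

Section 2 defines the estimators, criteria and losses. Section 3 treats Ridge and LF, and Section 4 treats PC. Conclusions follow in Section 5, and all proofs are in the Appendix.

## 2 Estimation Methods

Consider the regression
$$y_t=x_t'\delta+\varepsilon_t,\qquad t=1,\dots,T,$$
or $y=X\delta+\varepsilon$ in matrix form. The dimension $N$, the vector $\delta$ and the law of the data may change with $T$. The letters $C$ and $c$ denote positive constants that do not depend on $T$, $N$ or the tuning parameter.

Let $S=X'X/T$ and $\Sigma=E(x_tx_t')$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_N>0$, with orthonormal eigenvectors $\phi_j$, and $\delta_j=\phi_j'\delta$. (Carrasco and Rossi denote these eigenvalues by $\lambda_j^2$.) For a positive semidefinite $G$, write $\|u\|_G^2=u'Gu$ and $G_\alpha=G+\alpha I$.

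Each method is defined by a filter $q_\alpha$. With $f_\alpha(\lambda)=q_\alpha(\lambda)/\lambda$ and $r_\alpha=1-q_\alpha$,
$$\hat\delta^\alpha=f_\alpha(S)X'y/T,\qquad X\hat\delta^\alpha=M^\alpha y,\qquad M^\alpha=q_\alpha(XX'/T).$$

1) **Ridge:** $q_\alpha(\lambda)=\lambda/(\lambda+\alpha)$.

2) **Landweber Fridman:** $q_\alpha(\lambda)=1-(1-d\lambda)^m$ after $m\ge1$ iterations. The step $d$ is nonrandom, with $d\lambda_1\le1/2$. We index the method by $\alpha=1/(dm)$, so that $\alpha$ has the same units as for Ridge.

3) **Principal components, or spectral cut-off:** $q_\alpha(\lambda)=1\{\lambda\ge\alpha\}$.

The selected value $\hat\alpha$ minimizes, exactly or to within $1/T$, one of
$$C_L(\alpha)=\frac{\|y-M^\alpha y\|^2+2\hat\sigma^2\,\mathrm{tr}M^\alpha}{T},\qquad GCV(\alpha)=\frac{T^{-1}\|y-M^\alpha y\|^2}{(1-T^{-1}\mathrm{tr}M^\alpha)^2}$$
over a set $A_T$. Whenever $C_L$ is used, we assume $\hat\sigma^2-\sigma^2=O_p(T^{-1/2})$, where $\sigma^2$ is the error variance. GCV needs no such estimator.

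Performance is measured by $L_G(\alpha)=\|\hat\delta^\alpha-\delta\|_G^2$. Three choices of $G$ are of interest:

- $G=S$ gives the in-sample loss.
- $G=\Sigma$ gives the loss at an independent draw of the predictors.
- $G=S^{out}=P^{-1}\sum_{t=T+1}^{T+P}x_tx_t'$, with $P\ge cT$, gives the realized loss over the next $P$ periods when $\delta$ is estimated once.

We also use the nonrandom quantities
$$R(\alpha)=\frac{\sigma^2}T\sum_jq_\alpha(\lambda_j)^2+\sum_jr_\alpha(\lambda_j)^2\lambda_j\delta_j^2,$$
$$D(\alpha)=\sum_j\frac{\lambda_j}{\lambda_j+\alpha},\qquad V(\alpha)=\sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha)^2}.$$

## 3 Data-driven Selection for Ridge and Landweber Fridman

### 3.1 Assumptions

**Assumption 1.** For some filtration, $x_t$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is $\mathcal F_t$-measurable, with
$$E(\varepsilon_t|\mathcal F_{t-1})=0,\qquad E(\varepsilon_t^2|\mathcal F_{t-1})=\sigma^2,\qquad E(\varepsilon_t^4|\mathcal F_{t-1})\le C,$$
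where $\sigma^2>0$ is fixed. Moreover, $E(x_tx_t')=\Sigma$ for all $t$, and $\mathrm{tr}(\Sigma)\|\delta\|^2\le C$.

The last condition is invariant to rescaling the predictors. It holds in the ill-posed model of Carrasco and Rossi. It also holds under the factor scaling $\mathrm{tr}\,\Sigma=O(N)$, $\|\delta\|^2=O(1/N)$.

Call a random positive semidefinite matrix $G$ *accurate at level* $a=a_T>0$ if
$$E\{u'(G-\Sigma)v\}^2\le CT^{-1}\|u\|_\Sigma^2\|v\|_\Sigma^2\quad\text{for all nonrandom }u,v,\tag{1}$$
$$\big\|\Sigma_a^{-1/2}(G-\Sigma)\Sigma_a^{-1/2}\big\|=o_p(1).\tag{2}$$
The matrix $\Sigma$ is trivially accurate.

**Assumption 2.** $S$ is accurate at a nonrandom level $a$ with $D(a)=o(T)$.

**Assumption 3.** $A_T\subset[2a,\infty)$ is nonrandom. With $\tau=\sum_{\lambda_j<a}\lambda_j$, there are nonrandom $w_T\ge1$ and $\gamma_T\to0$ such that
$$\omega(\alpha):=a\tau/\alpha^2\le w_T+\gamma_TV(\alpha)\qquad\text{for all }\alpha\in A_T.$$

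Assumption 3 can always be met on $[2a,\infty)$ by taking $w_T$ large. The size of $w_T$ determines the remainder below. The next lemma gives primitive conditions for Assumption 2.

**Lemma 1.** *Let $x_t$ be strictly stationary with mean zero. Then $S$ and $S^{out}$ are accurate at level $a$ in either of the following cases.*

*(i) For some $p>4$, $E|u'x_t|^p\le C\|u\|_\Sigma^p$ for all $u$, and the strong mixing coefficients $\mathsf m_h$ satisfy $\sum_h\mathsf m_h^{1-4/p}\le C$. Moreover, $D(a)=o(\sqrt T)$.*

*(ii) $x_t=\sum_iB_ie_{t-i}$, where the entries of the $e_t$ are independent, centered, of unit variance and uniformly sub-Gaussian, and $\sum_h|\mathrm{Cov}(u'x_t,u'x_{t-h})|\le C\|u\|_\Sigma^2$ for all $u$. Moreover, $D(a)=o(T)$.*

We call the process in (ii) a *short-memory sub-Gaussian linear process*. Its innovations may include the regression errors.

### 3.2 Optimality of the Selection

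**Proposition 2.** *Let Assumptions 1–3 hold and let $G$ be accurate at level $a$. For Ridge and LF, with either criterion, and for every $\gamma>0$,*
$$L_G(\hat\alpha)\le(1+\gamma)\inf_{\alpha\in A_T}L_G(\alpha)+O_p(w_T/T).\tag{3}$$
*If $T\inf_{A_T}R/w_T\to\infty$, then $L_G(\hat\alpha)/\inf_{A_T}L_G\to1$ in probability.*

**Remarks.**

1. The same $\hat\alpha$ is optimal for all accurate $G$. The matrix $G$ may depend on the estimation sample, as $S^{out}$ does. No source condition is used.

2. Suppose $\lambda_j\asymp j^{-\kappa}$ with $\kappa>1$. Then $D(a)\le Ca^{-1/\kappa}$ for $a\le1$, and $\omega(\alpha)\le C(a/\alpha)^{2-1/\kappa}\{1+V(\alpha)\}$. So Assumption 3 holds with $w_T=1$ as soon as $\inf A_T/a\to\infty$. We may therefore search over any set with $T^\kappa\inf A_T\to\infty$ in case (ii) of Lemma 1, and with $T^{\kappa/2}\inf A_T\to\infty$ in case (i).

3. The divergence condition holds with $w_T=1$ in the usual infinite-dimensional setting: $\lambda_1\le C$, each $\lambda_j$ with $j$ fixed stays away from zero, and $\lambda_j\delta_j^2\ge c$ for some fixed $j$.

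4. Our conditions on the errors are weaker than those in Proposition 7 of Carrasco and Rossi, but the two results are not nested. That proposition needs neither (1)–(2) nor a rate for $\hat\sigma^2$, and it puts no lower limit on the Ridge penalty. Proposition 4 below shows that some limit is unavoidable under feedback.

### 3.3 The Range of the Search

For linear processes, the remainder can be bounded without knowing anything about the spectrum.

**Corollary 3.** *Let Assumption 1 hold and let $x_t$ be a short-memory sub-Gaussian linear process. Let $A_T\subset[\underline\alpha,\infty)$ with $T\underline\alpha/\mathrm{tr}\,\Sigma\to\infty$. For Ridge and LF, with either criterion, for $G\in\{S,\Sigma,S^{out}\}$ and every $\gamma>0$,*
$$L_G(\hat\alpha)\le(1+\gamma)\inf_{A_T}L_G+O_p\left(\frac1T+\Big(\frac{\mathrm{tr}\,\Sigma}{T\underline\alpha}\Big)^2\right).\tag{4}$$

With $\underline\alpha=\mathrm{tr}\,\Sigma/\sqrt T$, the remainder is $O_p(1/T)$. All our bounds are uniform on $A_T$, so they also apply to random subsets of $A_T$. Since (1) gives $\mathrm{tr}\,S/\mathrm{tr}\,\Sigma\to1$ in probability, the feasible limit $\mathrm{tr}(S)/\sqrt T$ works as well.

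To see that (4) is sharp, let $\varepsilon_t\sim N(0,1)$ and $\nu_t\sim N(0,I_n)$ be mutually independent i.i.d. sequences. Set
$$z_t=(\nu_t+\nu_{t+1})/\sqrt2,\qquad x_t=\big(c_T\,\varepsilon_{t-1},\;z_t'/\sqrt n\big)'.\tag{5}$$
This is a one-dependent Gaussian process with $\Sigma=\mathrm{diag}(c_T^2,I_n/n)$. Only its first coordinate fails to be strictly exogenous.

**Proposition 4.** *In (5), take $c_T=1$, $n=T^4$ and $\delta=0$. Let $A_T=[\underline\alpha,\infty)$ with $T\underline\alpha\to\infty$ and $\sqrt T\underline\alpha\to0$. The conditions of Corollary 3 hold, with $\mathrm{tr}\,\Sigma=2$ and $\inf_{A_T}L_\Sigma=0$. Ridge tuned by GCV satisfies*
$$L_\Sigma(\hat\alpha)\ge\frac{1+o_p(1)}{4(T\underline\alpha)^2},$$
*so that $TL_\Sigma(\hat\alpha)\to\infty$ in probability.*

### 3.4 Rate of Convergence

**Corollary 5.** *Let Assumption 1 hold and let $x_t$ be a short-memory sub-Gaussian linear process. Suppose $\mathrm{tr}\,\Sigma\le C$, $d\le C$, and $\sum_j\delta_j^2/\lambda_j^{\beta-1}\le C$ for some $\beta\ge1$. Let $A_T$ contain all values $\alpha\ge\mathrm{tr}\,\Sigma/\sqrt T$ available to the method, and no others. With either criterion and for $G\in\{S,\Sigma,S^{out}\}$,*
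$$L_G(\hat\alpha)=O_p\big(T^{-\beta^*/(\beta^*+1)}\big),$$
*where $\beta^*=\beta$ for LF and $\beta^*=\min(\beta,2)$ for Ridge.*

Without strict exogeneity, Carrasco and Rossi (Proposition 2) bound the squared prediction error at a given date by $O_p(T^{-\beta^*/(\beta^*+2)})$. They use weaker tail conditions, and a tuning parameter that depends on $\beta$. They reach the faster rate only under strict exogeneity (their Proposition 3). That rate is familiar for independent data (Caponnetto and De Vito, 2007). Here it is attained under feedback, without knowledge of $\beta$.

## 4 Data-driven Selection for Principal Components

The PC filter is discontinuous, so it reacts to small movements of the sample eigenvectors. Let $k(\alpha)=\#\{j:\lambda_j\ge\alpha\}$.

**Assumption 4.** On $A_T$, $V(\alpha)\le C\{1+k(\alpha)\}$. For every $\gamma>0$, there are $\theta\in(0,1/4)$ and $C_\gamma$ such that, for all $T$ and $\alpha\in A_T$,
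$$k((1-2\theta)\alpha)-k((1+2\theta)\alpha)\le\gamma k(\alpha)+C_\gamma.$$

This holds when the eigenvalues are the first $N$ terms of a geometric sequence, or of a fixed sequence asymptotic to $cj^{-\kappa}$ with $\kappa>1$.

**Proposition 6.** *Under Assumptions 1–4, inequality (3) holds for PC, with either criterion and every $G$ accurate at level $a$.*

Assumption 4 cannot simply be deleted.

**Proposition 7.** *Take any $n\to\infty$ with $n/T\to0$. In (5), let $c_T^2=(1+\theta_T)/n$ with $\theta_T=\min(1,n^{3/4}T^{-1/2})$. Let $\delta$ be any vector with $T\|\delta\|_\Sigma^2=b_T:=\min(n^{1/4},T/n)$, and let $A_T=[1/(2n),\infty)$. Then Assumptions 1–3 hold with $w_T=1$. For PC, with either criterion and $G\in\{S,\Sigma\}$,*
$$T\inf_{A_T}L_G\to\infty\qquad\text{and}\qquad\frac{L_G(\hat\alpha)}{\inf_{A_T}L_G}\to\infty\qquad\text{in probability.}$$

**Remarks.**

1. Feedback tilts the leading sample eigenvector toward $X'\varepsilon$. The first component then absorbs a diverging amount of noise, while the criteria charge it for one degree of freedom.

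2. In the same design, Ridge and LF satisfy (3) with remainder $O_p(1/T)$. The failure is thus specific to the cut-off.

## 5 Conclusions

Under Assumptions 1–3, Mallows' criterion and GCV remain optimal for Ridge and LF when the predictors are only predetermined, both in sample and out of sample. For short-memory sub-Gaussian linear processes, it suffices to search over $\alpha\ge\mathrm{tr}(S)/\sqrt T$. Principal components need a further condition on the eigenvalues. Our results do not cover conditional heteroskedasticity, the serially correlated errors of multi-step forecasts, partial least squares, or degrees of freedom proportional to $T$.

## 6 References

Atanasov, A., J. Zavatone-Veth and C. Pehlevan (2024) "Risk and Cross Validation in Ridge Regression with Correlated Samples," arXiv:2408.04607.

Billingsley, P. (1999) *Convergence of Probability Measures*, 2nd ed., Wiley.

Birman, M. and M. Solomyak (2003) "Double Operator Integrals in a Hilbert Space," *Integral Equations and Operator Theory* 47, 131–168.

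Caponnetto, A. and E. De Vito (2007) "Optimal Rates for the Regularized Least-Squares Algorithm," *Foundations of Computational Mathematics* 7, 331–368.

Carrasco, M. and B. Rossi (2016) "In-sample Inference and Forecasting in Misspecified Factor Models," *Journal of Business & Economic Statistics* 34, 313–338.

Cheng, X. and B. Hansen (2015) "Forecasting with Factor-Augmented Regression: A Frequentist Model Averaging Approach," *Journal of Econometrics* 186, 280–293.

Doukhan, P. (1994) *Mixing*, Springer.

Ferrara, L. and A. Simoni (2023) "When Are Google Data Useful to Nowcast GDP? An Approach via Preselection and Shrinkage," *Journal of Business & Economic Statistics* 41; arXiv:2007.00273.

Hall, P. and C. Heyde (1980) *Martingale Limit Theory and Its Application*, Academic Press.

Ing, C.-K. and C.-Z. Wei (2005) "Order Selection for Same-Realization Predictions in Autoregressive Processes," *Annals of Statistics* 33, 2423–2474.

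Jirak, M. and G. Köstenberger (2024) "Sharp Oracle Inequalities and Universality of the AIC and FPE," arXiv:2406.13513.

Kneip, A. (1994) "Ordered Linear Smoothers," *Annals of Statistics* 22, 835–866.

Krahmer, F., S. Mendelson and H. Rauhut (2014) "Suprema of Chaos Processes and the Restricted Isometry Property," *Communications on Pure and Applied Mathematics* 67, 1877–1904.

Lai, T.L. and C.-Z. Wei (1982) "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics* 10, 154–166.

Li, K.-C. (1986) "Asymptotic Optimality of $C_L$ and Generalized Cross-Validation in Ridge Regression with Application to Spline Smoothing," *Annals of Statistics* 14, 1101–1112.

Li, K.-C. (1987) "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Annals of Statistics* 15, 958–975.

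Mas, A. and A. Roche (2026) "Minimax Prediction in the Functional Autoregressive Model," arXiv:2607.04823.

Mikusheva, A. and M. Sølvsten (2023) "Linear Regression with Weak Exogeneity," arXiv:2308.08958.

Móricz, F. (1976) "Moment Inequalities and the Strong Laws of Large Numbers," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 35, 299–314.

Patil, P., Y. Wei, A. Rinaldo and R. Tibshirani (2021) "Uniform Consistency of Cross-Validation Estimators for High-Dimensional Ridge Regression," *Proceedings of AISTATS*.

Shibata, R. (1980) "Asymptotically Efficient Selection of the Order of the Model for Estimating Parameters of a Linear Process," *Annals of Statistics* 8, 147–164.

Shinkyu, A. (2026) "Uniform Consistency of Generalized Cross-Validation for Ridge Regression in High-Dimensional Misspecified Linear Models," arXiv:2601.13955.

## Appendix: Proofs

### A.1 Notation

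In Sections A.1–A.5, Assumptions 1–3 are in force, and all $O_p$ and $o_p$ terms are uniform over $A_T$. Put $w=w_T$ and $\bar V=w+V(\alpha)$. For $H\ge0$, write $Y\prec H$ if, for every $\gamma>0$,
$$\sup_{A_T}\,(|Y|-\gamma H)_+=O_p(w).$$
The same notation applies to functions of two tuning parameters. Terms of the form $o_p(H)$, $O_p(H^{3/4})$, $O_p(\sqrt{wH})$ and $O_p(w)$ are all $\prec H$. By Assumption 3, $O_p(\omega)\prec\bar V$.

Let $\Delta=S-\Sigma$ and $\eta=\|\Sigma_a^{-1/2}\Delta\Sigma_a^{-1/2}\|=o_p(1)$. We work on the event $\mathcal E=\{\eta\le1/6\}$, whose probability tends to one. On $\mathcal E$,
$$\tfrac56\Sigma_\alpha\le S_\alpha\le\tfrac76\Sigma_\alpha\qquad\text{for all }\alpha\ge a.\tag{A.1}$$
Define
$$g=\frac{X'\varepsilon}{\sqrt T},\qquad\xi_j=\frac{\phi_j'g}{\sqrt{\lambda_j}},\qquad\pi_j=\frac{\phi_j'S\phi_j}{\lambda_j},\qquad\zeta_j=\xi_j^2-\sigma^2\pi_j,$$
and let $k_0=k(a)$. Since $E\xi_j^2=\sigma^2$ and $E\pi_j=1$,
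$$|\pi_j-1|\le\eta(1+a/\lambda_j),\qquad\sum_{j>k_0}\lambda_j(\xi_j^2+\pi_j)=O_p(\tau).\tag{A.2}$$

For $\alpha\in A_T$, let $\bar\alpha$ be the element of $\{2^la:l\ge0\}$ with $\bar\alpha\le\alpha<2\bar\alpha$, and put $s_j=\lambda_j/(\lambda_j+\bar\alpha)$. Then $V(\bar\alpha)\le4V(\alpha)$ and $\omega(\bar\alpha)\le4\omega(\alpha)$. Splitting the sum at $k_0$ gives
$$\sum_js_j^2(1+a/\lambda_j)\le2V(\bar\alpha)+2\omega(\bar\alpha)\le C\bar V.\tag{A.3}$$

Call a family of filters $q_\alpha:[0,\infty)\to[0,1]$ *smooth* if:

- $q_\alpha(\lambda)$ is nonincreasing in $\alpha$;
- $r_\alpha(\lambda)\ge c$ for $\lambda\le\alpha/2$;
- $q_\alpha(\lambda)=Q_\alpha(\lambda/(\lambda+\alpha))$, where $Q_\alpha(0)=0$ and $\|Q_\alpha\|_{C^4[0,1]}\le C$.

For such a family, $q_\alpha$ is also bounded in $C^4$ as a function of $s=\lambda/(\lambda+\bar\alpha)$. Hence $\bar\alpha f_\alpha=q_\alpha(1-s)/s$ is bounded in $C^3$, and $f_\alpha\le C/(\lambda+\bar\alpha)$.

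Ridge is smooth. For LF, multiply $r_\alpha$ by $\chi(d\lambda)$, where $\chi$ is a fixed $C^\infty$ function with values in $[0,1]$, equal to one on $[0,3/4]$ and to zero beyond $7/8$. Because $da\le1/2$, this changes nothing on the spectrum of $\Sigma$ or, on $\mathcal E$, of $S$. With $x=\lambda/\alpha$, the first four derivatives of $(1-x/m)^m\chi(x/m)$ are bounded by $Ce^{-x}$, uniformly in $m$. So LF is smooth too.

### A.2 Martingale Bounds

The first lemma uses a quadratic recursion in the spirit of Lai and Wei (1982).

**Lemma A1.** *Let $\bar x_t$ be $\mathcal F_{t-1}$-measurable, with $\sum_{t\le T}\bar x_t\bar x_t'\le\Omega$ almost surely for a nonrandom $\Omega$. Put $\Gamma_t=\sum_{i\le t}\bar x_i\varepsilon_i$. For every nonrandom symmetric $A$,*
$$E\Big(\Gamma_T'A\Gamma_T-\sigma^2\sum_t\bar x_t'A\bar x_t\Big)^2\le C\,E\sum_t\bar x_t'A\Omega A\bar x_t.$$

*Proof.* The variable being squared is the sum of two martingales,
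$$2\sum_t\varepsilon_t\,\bar x_t'A\Gamma_{t-1}+\sum_t(\varepsilon_t^2-\sigma^2)\,\bar x_t'A\bar x_t.$$
The second satisfies the bound because $(\bar x_t'A\bar x_t)^2\le\bar x_t'A\Omega A\bar x_t$.

For the first, let $\Omega_t=\Omega-\sum_{i\le t}\bar x_i\bar x_i'$. This matrix is $\mathcal F_{t-1}$-measurable and lies between $0$ and $\Omega$. Put $K_t=\Gamma_t'A\Omega_tA\Gamma_t\ge0$, with $K_0=0$. Then
$$E(K_t|\mathcal F_{t-1})=K_{t-1}-(\bar x_t'A\Gamma_{t-1})^2+\sigma^2\bar x_t'A\Omega_tA\bar x_t.$$
Taking expectations and summing gives $E\sum_t(\bar x_t'A\Gamma_{t-1})^2\le\sigma^2E\sum_t\bar x_t'A\Omega A\bar x_t$. ∎

We apply this with $\Omega=2T\Sigma_a$ and $\bar x_t=x_t1\{\sum_{i\le t}x_ix_i'\le\Omega\}$. On $\mathcal E$, $\bar x_t=x_t$ for all $t$. Let $\bar\zeta_j$ be $\zeta_j$ computed from the $\bar x_t$. Take $A=\sum_jc_j\phi_j\phi_j'/(T\lambda_j)$ and use $E\bar x_t\bar x_t'\le\Sigma$. For nonrandom $c_j$, we obtain
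$$E\Big(\sum_jc_j\bar\zeta_j\Big)^2\le C\sum_jc_j^2(1+a/\lambda_j).\tag{A.4}$$

**Lemma A2.** *Let $\Phi$, which may depend on $\alpha$, satisfy $\Phi(0)=0$ and $\|\Phi\|_{C^2[0,1]}\le C$. Then $\sum_j\Phi(s_j)\zeta_j\prec\bar V$. Moreover,*
$$\|\Sigma_{\bar\alpha}^{-1}g\|_{\Sigma_a}^2+\mathrm{tr}(\Sigma_a\Sigma_{\bar\alpha}^{-2}S)=O_p(\bar V).\tag{A.5}$$

*Proof.* Write $\Phi(s)=\Phi'(0)s(1-s)+\Psi(s)$, where $\Psi(0)=0$ and $|\Psi'(s)|\le Cs$. We bound three pieces.

*Indices $j\le k_0$, the term $\Psi$.* Let $W_k=\sum_{j\le k}\bar\zeta_j$. By (A.4), $E(W_k-W_i)^2\le C(k-i)$ for $i\le k\le k_0$. The Rademacher–Menshov inequality (see Móricz, 1976) then gives $E\max_{i\le k}W_i^2\le Ck\log^2(2k)$. Summing over dyadic $k$ shows that $\max_{1\le k\le k_0}|W_k|/k^{3/4}=O_p(1)$. With $J(u)=\#\{j\le k_0:s_j\ge u\}$, Jensen's inequality yields
$$\Big|\sum_{j\le k_0}\Psi(s_j)\zeta_j\Big|=\Big|\int_0^1\Psi'(u)W_{J(u)}\,du\Big|\le O_p(1)\Big(\int_0^12uJ(u)\,du\Big)^{3/4}=O_p(\bar V^{3/4}).$$

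*Indices $j\le k_0$, the linear term.* For $\bar\alpha=2^la$, put $Y_l=\sum_{j\le k_0}s_j(1-s_j)\bar\zeta_j$ and $V_l=V(2^la)$. Doubling $\bar\alpha$ replaces $s$ by $s/(2-s)$, and $s^2-s^2/(2-s)^2\ge s^2(1-s)/2$. So (A.4) gives $EY_l^2\le C(V_l-V_{l+1})$. Therefore
$$\sum_l\frac{EY_l^2}{(1+V_l)^{3/2}}\le C\int_0^\infty(1+v)^{-3/2}dv<\infty,$$
and $Y_l=O_p(\bar V^{3/4})$ uniformly in $l$.

*Indices $j>k_0$.* Here $\Phi(s_j)=\Phi'(0)\lambda_j/\bar\alpha+O(a\lambda_j/\bar\alpha^2)$. By (A.4), $\sum_{j>k_0}\lambda_j\zeta_j=O_p(\sqrt{a\tau})$. Together with (A.2), this shows that the piece is $O_p(\sqrt\omega+\omega)\prec\bar V$.

Finally, the left side of (A.5) equals $\sum_js_j^2(1+a/\lambda_j)(\xi_j^2+\pi_j)$. By (A.2), this is at most $2\sum_js_j^2(\xi_j^2+\pi_j)+O_p(\omega)$. The first claim with $\Phi(s)=s^2$, together with (A.2) and (A.3), bounds it by $O_p(\bar V)$. ∎

For a smooth family, put
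$$b(\alpha)=T\|r_\alpha(\Sigma)\delta\|_\Sigma^2,\qquad\varrho(\alpha)=\bar V+b(\alpha).$$
The next lemma exploits the ordering of the family, as in Kneip (1994).

**Lemma A3.** *For a smooth family and $i=1,2$, $\Lambda(\alpha):=\sqrt T\,g'r_\alpha(\Sigma)^i\delta\prec\varrho$.*

*Proof.* For nonrandom $v$, Rosenthal's inequality for martingales (Hall and Heyde, 1980, Theorem 2.12) and (1) give
$$E(\sqrt T\,g'v)^4\le CE(Tv'Sv)^2\le CT^2\|v\|_\Sigma^4.$$
Let $t(\alpha)=T\|r_\alpha(\Sigma)^i\delta\|_\Sigma^2\le b(\alpha)$. The function $r_\alpha^i$ is nonnegative and monotone in $\alpha$, and $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$. Hence
$$E|\Lambda(\alpha_1)-\Lambda(\alpha_2)|^4\le C|t(\alpha_1)-t(\alpha_2)|^2,\qquad E\Lambda(\alpha)^4\le Ct(\alpha)^2.$$
Under these increment bounds, Theorem 10.2 of Billingsley (1999) gives $P(\sup_{t(\alpha)\le B}|\Lambda|>x)\le CB^2/x^4$. It applies to finite sets of $\alpha$, and extends to all $\alpha$ because $\Lambda$ is continuous in the vector $r_\alpha(\Sigma)^i\delta$. Take $B=2^l$ and $x=K2^{3l/4}$, and sum over $l\ge0$. The total is at most $C/K^4$, so $\Lambda=O_p((1+b)^{3/4})$. ∎

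### A.3 From Sample to Population Filters

Write $\sqrt T(\hat\delta^\alpha-\delta)=e_\alpha=n_\alpha-h_\alpha$, where
$$n_\alpha=f_\alpha(S)g,\qquad h_\alpha=\sqrt T\,r_\alpha(S)\delta.$$
A superscript $0$ indicates that $S$ is replaced by $\Sigma$.

We need one more norm. With $\bar\delta=\sqrt T\sum_{j>k_0}\delta_j\phi_j$, let
$$\|u\|_*=\inf_{x\in\mathbb R}\big\{\|u-x\bar\delta\|_{\Sigma_a}+|x|\,\|\bar\delta\|_\Sigma\big\}.$$
It satisfies $\|u\|_\Sigma\le\|u\|_*\le\|u\|_{\Sigma_a}$. For an accurate $G$, summing (1) over $u=\phi_j$ gives
$$E\|\Sigma_\alpha^{-1/2}(G-\Sigma)v\|^2\le CT^{-1}D(\alpha)\|v\|_\Sigma^2.\tag{A.6}$$
Use (A.6) with $\alpha=a$ and $v=\bar\delta$, (1) with $u=v=\bar\delta$, and (2). Since $D(a)=o(T)$, we get
$$|u'(G-\Sigma)v|\le o_p(1)\|u\|_*\|v\|_*\qquad\text{simultaneously for all }u,v.\tag{A.7}$$

**Lemma A4.** *For a smooth family and an accurate $G$:*

*(a) $\varepsilon'M^\alpha\varepsilon-\sigma^2\mathrm{tr}M^\alpha\prec\bar V$.*

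*(b) $\|e_\alpha\|_*^2=O_p(\varrho)$, $\ \|h_\alpha\|_G^2-b\prec\varrho$, and $TL_G-TR\prec\varrho$.*

*(c) $g'h_{\alpha_1}-g'h_{\alpha_2}\prec\varrho(\alpha_1)+\varrho(\alpha_2)$.*

*Proof.* **Step 1: a perturbation formula.** We use a classical argument from the theory of double operator integrals (Birman and Solomyak, 2003). Put $U=\bar\alpha S_{\bar\alpha}^{-1}$ and $U_0=\bar\alpha\Sigma_{\bar\alpha}^{-1}$, so that $U-U_0=-\bar\alpha S_{\bar\alpha}^{-1}\Delta\Sigma_{\bar\alpha}^{-1}$.

A function $F$ bounded in $C^3[0,1]$ has a $2\pi$-periodic extension whose Fourier coefficients satisfy $|F_k|\le C|k|^{-3}$ for $k\ne0$. Also,
$$e^{ikU}-e^{ikU_0}=ik\int_0^1e^{ik(1-x)U}(U-U_0)e^{ikxU_0}\,dx.$$
Summing over $k$,
$$F(U)-F(U_0)=\bar\alpha\int e^{isU}S_{\bar\alpha}^{-1}\Delta\Sigma_{\bar\alpha}^{-1}e^{itU_0}\,\mu_F(ds,dt).\tag{A.8}$$
Here $|\mu_F|\le C\mu$ for a fixed finite measure $\mu$, namely the sum over $k\neq0$ of $k^{-2}$ times the law of $(k(1-x),kx)$ with $x$ uniform on $[0,1]$.

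The formula applies to $\bar\alpha f_\alpha$ and to $r_\alpha$. Norms are extended to complex vectors. The operator $e^{isU}$ is an isometry for $\|\cdot\|_{S_a}$ and $\|\cdot\|_{S_{\bar\alpha}}$, and $e^{itU_0}$ is one for $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma_a}$.

**Step 2: the noise.** By (A.1) and $S_a\le S_{\bar\alpha}$,
$$\|S_{\bar\alpha}^{-1}\Delta v\|_{\Sigma_a}\le C\|S_a^{-1/2}\Delta v\|\le C\eta\|v\|_{\Sigma_a}.$$
Since $S_{\bar\alpha}^{-1}=(I-S_{\bar\alpha}^{-1}\Delta)\Sigma_{\bar\alpha}^{-1}$, we also have $\|S_{\bar\alpha}^{-1}v\|_{\Sigma_a}\le C\|\Sigma_{\bar\alpha}^{-1}v\|_{\Sigma_a}$. Let $E_\alpha=f_\alpha(S)-f_\alpha(\Sigma)$. Then (A.8) gives, for every $v$,
$$\|E_\alpha v\|_{\Sigma_a}\le C\eta\|\Sigma_{\bar\alpha}^{-1}v\|_{\Sigma_a},\qquad|v'E_\alpha v|\le C\eta\|\Sigma_{\bar\alpha}^{-1}v\|_{\Sigma_a}^2.$$
Take $v=g$ and $v=x_t$, and use (A.5). We obtain
$$\|n_\alpha-n_\alpha^0\|_*^2=o_p(\bar V),\qquad g'E_\alpha g=o_p(\bar V),\qquad\mathrm{tr}(E_\alpha S)=o_p(\bar V).\tag{A.9}$$
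Now $\varepsilon'M^\alpha\varepsilon=g'f_\alpha(S)g$ and $\mathrm{tr}M^\alpha=\mathrm{tr}\{f_\alpha(S)S\}$. So the expression in (a) equals $\sum_jq_\alpha(\lambda_j)\zeta_j+o_p(\bar V)$, and Lemma A2 proves (a).

**Step 3: the bias.** Let $v_t=U_0e^{itU_0}\delta$. By (A.8) and (A.1),
$$\|h_\alpha-h_\alpha^0\|_{\Sigma_a}\le C\,\Xi(\bar\alpha),\qquad\Xi(\bar\alpha)=\int\|\Sigma_{\bar\alpha}^{-1/2}\sqrt T\Delta v_t\|\,\mu(ds,dt).$$
The vectors $v_t$ are nonrandom and depend on $\alpha$ only through $\bar\alpha$. Use (A.6) and $D(\bar\alpha)\le\mathrm{tr}\,\Sigma/\bar\alpha$, and sum over the dyadic grid:
$$\sum_{\bar\alpha}E\,\Xi(\bar\alpha)^2\le C\,\mathrm{tr}(\Sigma)\sum_j\delta_j^2\sum_{\bar\alpha}\frac{\bar\alpha\lambda_j}{(\lambda_j+\bar\alpha)^2}\le C\,\mathrm{tr}(\Sigma)\|\delta\|^2\le C.$$
Hence
$$\|h_\alpha-h_\alpha^0\|_*=O_p(1).\tag{A.10}$$

**Step 4: inner products.** By (A.5), $\|n_\alpha^0\|_*^2=O_p(\bar V)$.

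To bound $\|h_\alpha^0\|_*$, take $x=1$ in the definition of the norm. For $j>k_0$, we have $r_\alpha(\lambda_j)\ge c$ and $q_\alpha(\lambda_j)^2(\lambda_j+a)\le C\lambda_j$. Thus
$$\|\bar\delta\|_\Sigma^2\le Cb,\qquad\|h_\alpha^0-\bar\delta\|_{\Sigma_a}^2\le2b+C\|\bar\delta\|_\Sigma^2,$$
so that $\|h_\alpha^0\|_*^2\le Cb$. With (A.9) and (A.10), this gives the first claim in (b).

Let $u\in\{n_{\alpha_1},h_{\alpha_1}\}$ and $v\in\{n_{\alpha_2},h_{\alpha_2}\}$. By (A.7), (A.9) and (A.10),
$$u'Gv-(u^0)'\Sigma v^0=u'(G-\Sigma)v+(u-u^0)'\Sigma v+(u^0)'\Sigma(v-v^0)\prec\varrho(\alpha_1)+\varrho(\alpha_2).\tag{A.11}$$
This gives the second claim in (b). It also gives $TL_G-\|n_\alpha^0-h_\alpha^0\|_\Sigma^2\prec\varrho$. Now
$$\|n_\alpha^0-h_\alpha^0\|_\Sigma^2-TR=\sum_jq_\alpha(\lambda_j)^2\{\zeta_j+\sigma^2(\pi_j-1)\}-2\sqrt T\,g'(r_\alpha-r_\alpha^2)(\Sigma)\delta.$$
The right side is $\prec\varrho$ by Lemmas A2 and A3, (A.2) and (A.3). This completes (b).

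**Step 5: the cross term.** We do not bound $g'h_\alpha$ itself, only its increments. The identity $r_{\alpha_1}-r_{\alpha_2}=q_{\alpha_2}r_{\alpha_1}-q_{\alpha_1}r_{\alpha_2}$ gives
$$g'h_{\alpha_1}-g'h_{\alpha_2}=n_{\alpha_2}'Sh_{\alpha_1}-n_{\alpha_1}'Sh_{\alpha_2}.$$
The same identity holds with $\Sigma$ and the superscript $0$. By (A.11) with $G=S$, the two versions differ by a term $\prec\varrho(\alpha_1)+\varrho(\alpha_2)$. Lemma A3 bounds the population version, which proves (c). ∎

### A.4 The Criteria

Let $\ell(\alpha)=TL_S(\alpha)$, and let $\mathrm{Crit}$ stand for either criterion.

**Lemma A5.** *For Ridge, LF and PC,*
$$T\,\mathrm{Crit}(\alpha)=\|\varepsilon\|^2+\ell-2(\varepsilon'M^\alpha\varepsilon-\sigma^2\mathrm{tr}M^\alpha)+2g'h_\alpha+o_p(\bar V+\ell).$$

*Proof.* All three filters satisfy $0\le q_\alpha\le\min\{1,C\lambda/(\lambda+\alpha)\}$. By (A.1) and (A.2),
$$\mathrm{tr}M^\alpha\le C\,\mathrm{tr}(S\Sigma_\alpha^{-1})\le C\sum_{j\le k_0}\frac{\lambda_j}{\lambda_j+\alpha}+O_p(\tau/\alpha).$$
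Since $k_0\le2D(a)$ and $\tau\le2aD(a)$, this is $O_p(D(a))=o_p(T)$. By Cauchy–Schwarz, it is also $O_p(\sqrt{D(a)(V+\omega)})$. Hence $(\mathrm{tr}M^\alpha)^2/T=o_p(\bar V)$.

The residual sum of squares is
$$RSS=\|\varepsilon\|^2+\ell-2\varepsilon'M^\alpha\varepsilon+2g'h_\alpha.$$
For $C_L$, the remainder is therefore $2(\hat\sigma^2-\sigma^2)\mathrm{tr}M^\alpha=o_p(\bar V)$.

For GCV, note that $RSS\le\|y\|^2=O_p(T)$. The remainder is thus
$$2\,\mathrm{tr}M^\alpha\,(RSS/T-\sigma^2)+O_p\{(\mathrm{tr}M^\alpha)^2/T\}.$$
We have $|\sqrt{RSS}-\|\varepsilon\||\le\sqrt\ell$ and $\|\varepsilon\|^2/T-\sigma^2=O_p(T^{-1/2})$. So $RSS/T-\sigma^2=O_p(\sqrt{(1+\ell)/T})$, and the remainder is $o_p(\bar V+\ell)$. ∎

### A.5 Proofs of Propositions 2 and 6

**Proof of Proposition 2.** Both filters satisfy $q_\alpha(\lambda)\ge\lambda/(\lambda+\alpha)$. For LF, this follows from $1-e^{-x}\ge x/(1+x)$. Hence $\varrho\le w+CTR$. Lemmas A4 and A5 give
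$$T\{\mathrm{Crit}(\alpha_1)-\mathrm{Crit}(\alpha_2)\}-T\{R(\alpha_1)-R(\alpha_2)\}\prec TR(\alpha_1)+TR(\alpha_2).$$
Taking $\alpha_1=\hat\alpha$ shows that, for every $\gamma\in(0,1)$,
$$(1-\gamma)R(\hat\alpha)\le(1+\gamma)\inf_{A_T}R+O_p(w/T).$$
By Lemma A4(b), $|L_G-R|\le\gamma R+O_p(w/T)$ uniformly. As $\gamma$ is arbitrary, both claims follow. ∎

**Proof of Proposition 6.** Fix a small $\gamma>0$ and take $\theta$ from Assumption 4. In this proof, $C$ does not depend on $\gamma$, although the $O_p$ terms may.

Choose $q^\pm_\alpha(\lambda)=\psi_\pm(\lambda/\alpha)$, with $\psi_\pm$ fixed, nondecreasing and $C^\infty$, such that
$$1\{\lambda\ge(1+\theta)\alpha\}\le q_\alpha^-\le q_\alpha\le q_\alpha^+\le1\{\lambda\ge(1-\theta)\alpha\}.$$
Both families are smooth. Mark the associated quantities by $\pm$, and write $M=M^\alpha$ and $k=k(\alpha)$.

By the min-max principle, the $j$th eigenvalue of $S$ is within $\eta(\lambda_j+a)$ of $\lambda_j$. So, with probability tending to one,
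$$k((1+2\theta)\alpha)\le\mathrm{tr}M^-\le\mathrm{tr}M\le\mathrm{tr}M^+\le k((1-2\theta)\alpha).$$
Combine this with Assumption 4, Lemma A4(a) and $M^-\le M\le M^+$. For each $\tilde M\in\{M^-,M,M^+\}$,
$$|\mathrm{tr}\tilde M-k|+|\varepsilon'\tilde M\varepsilon-\sigma^2k|\le C\gamma k+O_p(w).\tag{A.12}$$

Since $M$ is a projection, $\ell=\varepsilon'M\varepsilon+\|(I-M)X\delta\|^2$. For small $\gamma$, (A.12) then gives $k+\bar V\le C\ell+O_p(w)$. Also $\|h_\alpha^+\|_S^2=\|(I-M^+)X\delta\|^2\le\ell$. Lemma A4(b) therefore gives
$$\varrho^+\le C\ell+O_p(w).\tag{A.13}$$

Next, $M^+-M=(M^+-M)(I-M)$ and $(M^+-M)^2\le M^+-M^-$. By (A.12),
$$|g'(h_\alpha-h_\alpha^+)|=|\varepsilon'(M^+-M)(I-M)X\delta|\le\{\varepsilon'(M^+-M^-)\varepsilon\}^{1/2}\ell^{1/2}\le C\sqrt\gamma\,\ell+O_p(w).$$
Insert these bounds in Lemma A5, and apply Lemma A4(c) to $q^+$. We obtain
$$\big|T\{\mathrm{Crit}(\alpha_1)-\mathrm{Crit}(\alpha_2)\}-\{\ell(\alpha_1)-\ell(\alpha_2)\}\big|\le C\sqrt\gamma\,\{\ell(\alpha_1)+\ell(\alpha_2)\}+O_p(w).$$
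As $\gamma$ is arbitrary, (3) holds for $G=S$.

The vector $e_\alpha-e_\alpha^+$ is a combination of eigenvectors of $S$ with eigenvalues at least $(1-\theta)\alpha\ge a$. Hence
$$\|e_\alpha-e_\alpha^+\|_*\le C\|e_\alpha-e_\alpha^+\|_S\le C(\sqrt\ell+\|e_\alpha^+\|_S).$$
Lemma A4(b) and (A.13) give $\|e_\alpha\|_*^2=O_p(\ell+w)$. Applying (A.7) to $G$ and to $S$ yields $TL_G-\ell=o_p(\ell+w)$. This extends (3) to every accurate $G$. ∎

### A.6 Proofs of Lemma 1 and the Corollaries

**Proof of Lemma 1.** Let $G$ be the average of $x_tx_t'$ over $P\ge cT$ consecutive dates.

(i) Put $Y_t=(u'x_t)(v'x_t)$. Davydov's inequality (Doukhan, 1994) gives
$$|\mathrm{Cov}(Y_t,Y_{t+h})|\le C\,\mathsf m_h^{1-4/p}\|u\|_\Sigma^2\|v\|_\Sigma^2,$$
which implies (1). Summing (1) over pairs of eigenvectors bounds the expected squared Frobenius norm of the matrix in (2) by $CD(a)^2/T\to0$.

(ii) Stack the $P$ values of $u'x_t$ as $\mathbf B_ue$, where $e$ collects the innovations. The map $u\mapsto\mathbf B_u$ is linear, with $\|\mathbf B_u\|_F^2=P\|u\|_\Sigma^2$ and $\|\mathbf B_u\|^2\le C\|u\|_\Sigma^2$. Then
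$$\mathrm{Var}(e'\mathbf B_u'\mathbf B_ve)\le C\|\mathbf B_u'\mathbf B_v\|_F^2\le CP\|u\|_\Sigma^2\|v\|_\Sigma^2,$$
which is (1).

For (2), we use Theorem 3.1 of Krahmer, Mendelson and Rauhut (2014). Consider a set of matrices with Frobenius radius $d_F$, operator radius $d_2$, and Talagrand $\gamma_2$-functional $\Gamma$ in the operator norm. For $e$ as in (ii), that theorem gives
$$\sup_{\mathbf B}\big|\|\mathbf Be\|^2-E\|\mathbf Be\|^2\big|=O_p(\Gamma^2+\Gamma d_F+d_Fd_2),$$
with constants that depend only on the sub-Gaussian bound. An infinite $e$ is handled by truncation.

For the set $\{\mathbf B_u:\|u\|_{\Sigma_a}\le1\}$, we have $d_F\le\sqrt P$ and $d_2\le C$. The majorizing measure theorem bounds $\Gamma$ by a constant times the Gaussian width of $\{\Sigma^{1/2}u:\|u\|_{\Sigma_a}\le1\}$, which is at most $\sqrt{D(a)}$. When $D(a)=o(T)$, the norm in (2) is therefore
$$O_p\Big(\sqrt{\{1+D(a)\}/T}\Big)=o_p(1).\tag{A.14}$$
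∎

**Proof of Corollary 3.** Take any $K_T\to\infty$ with $K_T\le T\underline\alpha/(2\,\mathrm{tr}\,\Sigma)$, and set $a=K_T\,\mathrm{tr}\,\Sigma/T$. Then $D(a)\le T/K_T$, so Lemma 1(ii) applies. Assumption 3 holds with
$$w_T=K_T\{1+(\mathrm{tr}\,\Sigma)^2/(T\underline\alpha^2)\}.$$
Proposition 2 gives (4) with the remainder multiplied by $K_T$. Neither $\hat\alpha$ nor $L_G$ depends on $K_T$. A sequence that is $O_p(K_T)$ for every sufficiently slowly diverging $K_T$ is $O_p(1)$, so the factor can be removed. ∎

**Proof of Corollary 5.** Both filters satisfy $q_\alpha^2\le\lambda/\alpha$, and $r_\alpha(\lambda)^2\lambda^\beta\le C\alpha^{\beta^*}$ for $\lambda\le\lambda_1$. Hence
$$R(\alpha)\le C\{\alpha^{\beta^*}+(\alpha T)^{-1}\}.$$
For large $T$, the set $A_T$ contains a value of order $T^{-1/(\beta^*+1)}$. At that value, Lemma A4(b), with $a$ as in the previous proof and $K_T=\log T$, gives $L_G=O_p(T^{-\beta^*/(\beta^*+1)})$. Corollary 3 completes the proof. ∎

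### A.7 Proofs of Propositions 4 and 7

Design (5) is a short-memory Gaussian linear process. It satisfies the conditions on the errors in Assumption 1, with $\mathcal F_t$ generated by all the $\nu_i$ and by the $\varepsilon_i$ with $i\le t$.

Let $Z$ have rows $z_t'$, and let $\varepsilon_-=(\varepsilon_0,\dots,\varepsilon_{T-1})'$. Let $J$ be the $T\times T$ matrix with $1/2$ on the two diagonals next to the main one and zeros elsewhere. The columns of $Z$ are i.i.d. $N(0,I+J)$. Moreover, $\varepsilon'\varepsilon_-$, $\varepsilon'J\varepsilon$ and $\varepsilon_-'J\varepsilon_-$ are $O_p(\sqrt T)$, while
$$\varepsilon'J\varepsilon_-/T\to1/2,\qquad\varepsilon'J^2\varepsilon/T\to1/2\qquad\text{in probability.}$$

**Proof of Proposition 4.** Since $n=T^4$, we have $ZZ'/n=I+J+E$ with $\|E\|=O_p(1/T)$. Put $\mu=1/(1+T\alpha)$. Its largest value $\bar\mu$ on $A_T$ satisfies $\bar\mu\to0$ and $\bar\mu\sqrt T\to\infty$. All orders below are uniform in $\mu\in(0,\bar\mu]$. Let
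$$H=(I+\mu J+\mu E)^{-1}=I-\mu J+\mu^2J^2+O_p(\mu^3+\mu/T).$$

Profile the coefficients of $z_t$ out of the Ridge objective. The first coefficient is
$$\hat\delta_1=\frac{\varepsilon_-'H\varepsilon}{\varepsilon_-'H\varepsilon_-+1/\mu}=-\frac\mu2+o_p(\mu)+O_p(T^{-1/2}),$$
where we used $\mu/\{1+1/(T\mu)\}=\mu+O(1/T)$. The residual vector is $(1-\mu)H(\varepsilon-\hat\delta_1\varepsilon_-)$. By the Sherman–Morrison formula, $\mathrm{tr}(I-M^\alpha)=(1-\mu)\,\mathrm{tr}H+O(1)$. The factor $1-\mu$ therefore cancels in GCV.

Using $H^2=I-2\mu J+3\mu^2J^2+O_p(\mu^3+1/T)$, we find
$$T^{-1}\|H(\varepsilon-\hat\delta_1\varepsilon_-)\|^2=T^{-1}\|\varepsilon\|^2+\tfrac32\mu^2+2\mu\hat\delta_1+\hat\delta_1^2+o_p(\bar\mu^2),$$
$$\{T^{-1}\mathrm{tr}H+O(1/T)\}^2=1+\mu^2+o_p(\bar\mu^2).$$
Consequently,
$$GCV(\alpha)=T^{-1}\|\varepsilon\|^2-\mu^2/4+o_p(\bar\mu^2).$$
The selected $\mu$ is thus $\bar\mu\{1+o_p(1)\}$, and $L_\Sigma(\hat\alpha)\ge\hat\delta_1^2=\{1+o_p(1)\}\bar\mu^2/4$. Finally, $L_\Sigma(\alpha)\to0$ as $\alpha\to\infty$, because $\delta=0$. ∎

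**Proof of Proposition 7.** We have $\mathrm{tr}\,\Sigma\le3$ and $\|\delta\|^2\le nb_T/T\le1$. Take $a=1/(4n)$, so that $\tau=0$ and $D(a)\le n+1=o(T)$. Assumptions 1–3 then hold with $w_T=1$.

Write $\theta=\theta_T$ and $\chi=n^2/(T\theta^2)$. Then
$$\theta\sqrt{T/n}\to\infty,\qquad\chi\ge\sqrt n,\qquad b_T\to\infty,\qquad b_T=o(\chi).$$
By (A.14), $\|nS-n\Sigma\|=O_p(\sqrt{n/T})=o_p(\theta)$. In particular, $L_S/L_\Sigma\to1$ uniformly, so it suffices to treat $L_S$.

*The leading eigenvector.* The lower right block of $nS$ is $B=Z'Z/T$. Its off-diagonal block is $p=\sqrt{1+\theta}\,Z'\varepsilon_-/T$, and $\|p\|=O_p(\sqrt{n/T})$. With probability tending to one, the largest eigenvalue $\hat\mu=1+\theta+o_p(\theta)$ of $nS$ is simple and exceeds $\|B\|$. Its eigenvector is proportional to $(1,v')'$, where
$$v=(\hat\mu I-B)^{-1}p=\theta^{-1}\{p+o_p(\|p\|)\},\qquad\|v\|=o_p(1).$$
Let $\hat\psi\in\mathbb R^T$ be the first principal component, normalized to unit length, and put $u=Z'\varepsilon/\sqrt T$. Then
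$$\hat\psi'\varepsilon=\frac{\sqrt{1+\theta}\,\varepsilon_-'\varepsilon/\sqrt T+v'u}{\sqrt{\hat\mu(1+\|v\|^2)}}.$$

Given the errors, the $n$ pairs of coordinates of $u$ and $Z'\varepsilon_-/\sqrt T$ are i.i.d. Gaussian. Their variances tend to one, and their covariance $\varepsilon'(I+J)\varepsilon_-/T$ tends to $1/2$. Hence
$$p'u=\sqrt{1+\theta}\,\frac n{2\sqrt T}\{1+o_p(1)\},\qquad\|p\|\,\|u\|=O_p(n/\sqrt T).$$
It follows that $(\hat\psi'\varepsilon)^2=\{1+o_p(1)\}\chi/4$.

*The losses.* With no component, $TL_S=\|X\delta\|^2=b_T\{1+o_p(1)\}$. With one or more components, $TL_S\ge(\hat\psi'\varepsilon)^2$. So $T\inf_{A_T}L_S=b_T\{1+o_p(1)\}$.

*The selection.* Since $|\hat\psi'X\delta|=O_p(\sqrt{b_T})$, we have $(\hat\psi'y)^2=\{1+o_p(1)\}\chi/4$. Passing from zero components to one changes $T\,\mathrm{Crit}$ by $-(\hat\psi'y)^2+O_p(1)$ for both criteria, and this tends to $-\infty$. At least one component is therefore selected with probability tending to one. Hence
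$$\frac{L_S(\hat\alpha)}{\inf_{A_T}L_S}\ge\{1+o_p(1)\}\frac{\chi}{4b_T}\to\infty.$$
∎
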